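# Scalarization of convex semivectorial bilevel programming problems without artificial local minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract** Weighted-sum-scalarization turns an optimistic semivectorial bilevel programming problem into a scalar one, but it may create artificial local minimizers. We ask whether any scalarization avoids this. Consider a convex lower level problem in Banach spaces whose feasible-set-mapping has non-empty images, is lower semicontinuous and satisfies a compactness condition. We construct a scalarization which creates no artificial local minimizer for any upper level objective. The new lower level problem is convex and always solvable, and the leader receives only two additional real variables, however many objectives the follower has. If the leader's space is finite-dimensional, the scalarizing function can be chosen of class $C^\infty$. The result is sharp in two respects. Some problem with two objectives admits no such convex scalarization with a parameter from an interval, and no semialgebraic or real analytic one with any finite number of parameters. For parameter sets which are manifolds, the second obstruction occurs on an open set of linear problems with three objectives. Finally, if a slack term may be added to the leader's objective, the Pascoletti-Serafini scalarization yields a one-to-one correspondence of local minimizers.

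**Keywords** Bilevel Programming · Multiobjective Optimization · Scalarization · Local Minimizers · Open Mappings · Tame Optimization

## 1 Introduction and notation

We investigate the optimistic semivectorial bilevel programming problem

$$
\begin{aligned}
F(x,y)&\to\min_{x,y}\\
G(x)&\in-K_u\\
y&\in\Psi_{we}(x),
\end{aligned}\tag{1}
$$

in which $\Psi_{we}(x)$ is the set of weakly efficient solutions of

$$
\begin{aligned}
f(x,y)&\to\min_y\\
g(x,y)&\in-K_l.
\end{aligned}\tag{2}
$$

Put $X_0:=\{x\mid G(x)\in-K_u\}$ and $\Gamma(x):=\{y\mid g(x,y)\in-K_l\}$. Thus $y\in\Gamma(x)$ belongs to $\Psi_{we}(x)$ if no $y'\in\Gamma(x)$ satisfies $f(x,y')<f(x,y)$ in all components. Unless stated otherwise, we assume the following:

- $F\colon X\times Y\to\mathbb R$, $G\colon X\to W_u$, $f\colon X\times Y\to\mathbb R^k$ and $g\colon X\times Y\to W_l$ are continuous mappings between Banach spaces, and $K_u\subseteq W_u$, $K_l\subseteq W_l$ are closed convex cones,
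- the components $f_i(x,\cdot)$ are convex and $g(x,\cdot)$ is $K_l$-convex, so that $\Gamma(x)$ is convex,
- **(A1)** $\Gamma$ has non-empty images and is lower semicontinuous on $X_0$,
- **(A2)** whenever $x_\nu\to x$ in $X_0$ and $y_\nu\in\Gamma(x_\nu)$, there are $y\in\Gamma(x)$ and a subsequence along which $\liminf f_i(x_\nu,y_\nu)\ge f_i(x,y)$ holds for all $i$.

Slater's condition at all points of $X_0$ implies (A1). Condition (A2) holds if $Y$ is finite-dimensional and $\Gamma$ is locally bounded.

Problem (1) goes back to Bonnel and Morgan [5]. It is usually treated by replacing $f$ with a weighted sum and handing the weights to the leader, see [6]. Dempe and Mehlitz [7, 8] showed that the resulting scalar bilevel problem can have local optimal solutions which are not locally optimal for (1). They recovered local optimality for (1), under a closedness assumption, from local optimality for *all* weights which generate the point. Benko and Mehlitz [2] placed this observation in a general theory of implicit variables. Levin, Kileel and Boumal [14] proved that a parametrization preserves local minimizers for all objectives exactly if it is an open mapping. For linear problems, a reduction to scalar bilevel programming which preserves global solutions is due to Fülöp [10].

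This leaves a basic question. Is the defect a property of weighted sums, or of scalarization as such? In other words, is (1) a special case of scalar bilevel programming with a convex lower level, also with respect to local solutions? Our answer has three parts.

1. Under the standing assumptions it is, and two additional real variables of the leader suffice for every $k$ (Theorem 3.1).
2. In general, one variable is not enough, and no number of variables is enough within semialgebraic or real analytic data (Theorems 4.1 and 4.2).
3. The second statement depends on leaving $F$ unchanged. If a slack term may be added to $F$, an elementary scalarization is exact (Theorem 5.1).

The paper proceeds as follows. In Section 2 we define the required property and obtain it from an explicit scheme with infinitely many parameters. Section 3 reduces their number to two by means of an open mapping defined on the plane. Section 4 contains the obstructions, and Section 5 treats the modified objective.

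Inequalities between vectors are understood componentwise. We write $\mathbf e$ for the all-ones vector, $\mathbf e_i$ for the unit vectors, $\mathfrak P(Y)$ for the power set of $Y$, and $\mathbb S^{k,+}:=\{\lambda\in\mathbb R^k\mid\lambda\ge0,\ \lambda^\top\mathbf e=1\}$. The mappings $\Gamma$ and $\Psi_{we}$ are considered on $X_0$ only. Note that, by (A2), every $\hat x\in X_0$ admits a constant $m$ with

$$
f(x,y)\ge m\,\mathbf e\quad\text{for all }x\in X_0\text{ near }\hat x\text{ and all }y\in\Gamma(x).\tag{3}
$$

We shall use the following classical fact.

**Lemma 1.1** (cf. [13] and Lemma 2.1 in [7]) *A point $y\in\Gamma(x)$ is weakly efficient if and only if it minimizes $\lambda^\top f(x,\cdot)$ over $\Gamma(x)$ for some $\lambda\in\mathbb S^{k,+}$.*

We call any such $\lambda$ a supporting weight of $y$.

## 2 Derivation of a faithful scalarization

We first specify what is meant by a scalarization.

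**Definition 2.1** Let $Z$ be a non-empty metric space. A mapping $\Psi\colon X_0\times Z\to\mathfrak P(Y)$ is a **convex scalarization** of (2) if it has a closed graph and non-empty convex images, and

$$
\forall x\in X_0\colon\quad\Psi_{we}(x)=\bigcup_{z\in Z}\Psi(x,z).
$$

It is **faithful** if $\Theta(x,y):=\{z\in Z\mid y\in\Psi(x,z)\}$ defines a lower semicontinuous mapping on $\operatorname{graph}(\Psi_{we})$.

If the follower minimizes over $\Gamma(x)$ a continuous function of $(x,z,y)$ which is convex in $y$, then the solution-set-mapping has convex images and, by (A1), a closed graph. So the definition covers every such scalar problem which is always solvable and generates exactly the weakly efficient points.

Convexity and solvability exclude trivial answers. Without convexity, the follower could minimize a merit function which vanishes precisely on $\Psi_{we}(x)$. Without solvability, weak efficiency could be hidden in the domain of $\Psi$.

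The scalar bilevel programming problem associated with $\Psi$ is

$$
\begin{aligned}
F(x,y)&\to\min_{x,y,z}\\
G(x)&\in-K_u\\
z&\in Z\\
y&\in\Psi(x,z).
\end{aligned}\tag{4}
$$

A local optimal solution $(x,y,z)$ of (4) is called an **artificial local minimizer** if $(x,y)$ is not locally optimal for (1). The next lemma is well known, cf. [2, 14].

**Lemma 2.1** *Let $\Psi$ be a faithful convex scalarization. A feasible point $(\hat x,\hat y,\hat z)$ of (4) is a local (global) optimal solution of (4) if and only if $(\hat x,\hat y)$ is a local (global) optimal solution of (1). This remains true if the same constraints on $(x,y)$ are added to both problems.*

*Proof* The feasible set of (1) is the projection of that of (4), and $F$ does not depend on $z$. This gives the global statement and the "if" part of the local one. Let $(\hat x,\hat y,\hat z)$ be optimal within a neighbourhood $U\times V$. By faithfulness, $\Theta(x,y)$ meets $V$ for all feasible points $(x,y)$ of (1) close to $(\hat x,\hat y)$. Hence $F(x,y)\ge F(\hat x,\hat y)$ holds for these points. □

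Our construction is a variant of hierarchical optimization with tolerances, also known as the method of successive concessions [19]. We run infinitely many rounds, each of which minimizes a weighted sum, and in every round we relax *all* earlier bounds. The parameter set is

$$
P:=[1,\infty)\times\big([0,1]\times\mathbb S^{k,+}\big)^{\mathbb N}
$$

with elements $p=(\tau,\theta_1,\lambda_1,\theta_2,\lambda_2,\dots)$. We regard it as a convex subset of the space of bounded sequences of this form, normed by

$$
\|p\|:=|\tau|+\sum_{n=1}^\infty2^{-n}\big(|\theta_n|+\|\lambda_n\|_\infty\big).
$$

This norm induces the product topology on $P$, so closed balls in $P$ are compact. The concession of round $n$ and the total remaining concession are

$$
b_n(p):=\frac{1+\tau\theta_n}{n!},\qquad B_n(p):=\sum_{j\ge n}b_j(p)\le\frac{1+\tau}{n!}\Big(1+\frac1n\Big).\tag{5}
$$

Both are positive and continuous in $p$. Starting from $\Gamma_0(x,p):=\Gamma(x)$, we define

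$$
\begin{aligned}
\varphi_n(x,p)&:=\inf\{\lambda_n^\top f(x,y)\mid y\in\Gamma_{n-1}(x,p)\},\\
\Gamma_n(x,p)&:=\Big\{y\in\Gamma(x)\ \Big|\ \lambda_j^\top f(x,y)\le\varphi_j(x,p)+\sum_{i=j}^nb_i(p),\ \ j=1,\dots,n\Big\}.
\end{aligned}\tag{6}
$$

Finally, we put $\ell_n(x,p):=\varphi_n(x,p)+B_n(p)$ and

$$
\Phi(x,p):=\{y\in\Gamma(x)\mid\forall n\in\mathbb N\colon\ \lambda_n^\top f(x,y)\le\ell_n(x,p)\}.\tag{7}
$$

**Lemma 2.2** *For every $n\ge1$, the infimum in (6) is attained, $\varphi_n$ is continuous on $X_0\times P$, and some point of $\Gamma_n(x,p)$ satisfies its $n$ defining inequalities strictly.*

*Proof* We use induction and assume the assertions for all smaller indices. For $n=1$ we only need $\Gamma(x)\ne\emptyset$.

Let $(x_\nu,p_\nu)\to(x,p)$ and $y_\nu\in\Gamma_{n-1}(x_\nu,p_\nu)$. By (A2) there is $y\in\Gamma(x)$ such that, along a subsequence, $f(x_\nu,y_\nu)\ge f(x,y)-\eta_\nu\mathbf e$ with $\eta_\nu\to0$. The weights $\lambda_j^\nu$ of $p_\nu$ belong to $\mathbb S^{k,+}$ and converge to $\lambda_j$. Hence

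$$
\forall j\colon\quad\lambda_j^\top f(x,y)\le\liminf_{\nu\to\infty}\,(\lambda_j^\nu)^\top f(x_\nu,y_\nu).
$$

The inequalities with $j<n$ and the continuity of $\varphi_1,\dots,\varphi_{n-1}$ give $y\in\Gamma_{n-1}(x,p)$. Applied to a minimizing sequence for fixed $(x,p)$, this argument shows that the infimum is attained. Applied to minimizers for $(x_\nu,p_\nu)$, it shows that $\varphi_n$ is lower semicontinuous.

Next, let $y^*$ be a minimizer for $(x,p)$, and let $\tilde y\in\Gamma_{n-1}(x,p)$ satisfy the $n-1$ inequalities strictly. For $\alpha\in(0,1)$, the point $y:=(1-\alpha)y^*+\alpha\tilde y$ satisfies them strictly as well. By (A1) there are $y_\nu\in\Gamma(x_\nu)$ converging to $y$, and they eventually belong to $\Gamma_{n-1}(x_\nu,p_\nu)$. Thus $\limsup\varphi_n(x_\nu,p_\nu)\le\lambda_n^\top f(x,y)$. Letting $\alpha\downarrow0$ proves upper semicontinuity.

Finally, $y^*$ satisfies each inequality of $\Gamma_n(x,p)$ with slack at least $b_n(p)>0$. □

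**Theorem 2.1** *The mapping $\Phi$ is a faithful convex scalarization of (2). The function*

$$
s_P(x,p,a):=\sum_{n=1}^\infty2^{-n}\max\{0;\lambda_n^\top a-\ell_n(x,p)\}
$$

*is continuous on $X_0\times P\times\mathbb R^k$ as well as convex and non-decreasing in $a$, and $\Phi(x,p)$ is the set of minimizers of $s_P(x,p,f(x,\cdot))$ over $\Gamma(x)$.*

*Proof* By Lemma 2.2, $\Phi$ has a closed graph and convex images. Choose $y_n\in\Gamma_n(x,p)$ for each $n$. Then $\lambda_j^\top f(x,y_n)\le\ell_j(x,p)$ holds for $n\ge j$, so (A2) yields a point of $\Phi(x,p)$.

By (3), the functions $\ell_n$ are locally bounded from below, uniformly in $n$. Hence the series converges locally uniformly. The function $s_P(x,p,f(x,\cdot))$ is non-negative, and its zeros in $\Gamma(x)$ form the non-empty set $\Phi(x,p)$. This proves the statements on $s_P$. The remaining ones are shown in three steps.

1. *Every $y\in\Phi(x,p)$ is weakly efficient.* Otherwise there are $y'\in\Gamma(x)$ and $\delta>0$ with $f(x,y')\le f(x,y)-\delta\mathbf e$. Choose $n$ with $B_n(p)<\delta$. Omitting the arguments $(x,p)$, we obtain for $j<n$
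$$
\lambda_j^\top f(x,y')\le\varphi_j+B_j-\delta\le\varphi_j+b_j+\dots+b_{n-1}.
$$
Hence $y'\in\Gamma_{n-1}$, which leads to the contradiction
$$
\varphi_n\le\lambda_n^\top f(x,y')\le\varphi_n+B_n-\delta<\varphi_n.
$$

2. *Let $n\ge0$, let $y\in\Gamma_n(x,p)$ have the supporting weight $\lambda$, and let $\lambda_j=\lambda$ for all $j>n$. Then $y\in\Phi(x,p)$.* Indeed, if $j>n$ and $y\in\Gamma_{j-1}(x,p)$, then $\varphi_j(x,p)=\lambda^\top f(x,y)$, and so $y\in\Gamma_j(x,p)$. Thus $y$ belongs to all sets $\Gamma_j(x,p)$ with $j\ge n$, and therefore to $\Phi(x,p)$. The case $n=0$, Lemma 1.1 and step 1 show that $\Phi$ is a convex scalarization.

3. *$\Phi$ is faithful.* Fix $y\in\Phi(x,p)$ and $\delta>0$. By (5) we can choose $n$ so large that
$$
2^{1-n}\le\delta,\qquad B_n(p)<b':=\frac{1+\tau+\delta}{n!}.
$$
For $\lambda\in\mathbb S^{k,+}$, let $p^\lambda\in P$ arise from $p$ by the replacements
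$$
\tau\mapsto\tau+\delta,\qquad\theta_j\mapsto\frac{\tau\theta_j}{\tau+\delta}\ \ (j<n),\qquad\theta_n\mapsto1,\qquad\lambda_j\mapsto\lambda\ \ (j>n).
$$
Then $\|p^\lambda-p\|\le3\delta$. Moreover, $b_j(p^\lambda)=b_j(p)$ for $j<n$, and $b_n(p^\lambda)=b'$. The functions $\varphi_1,\dots,\varphi_n$ involve only $\lambda_1,\dots,\lambda_n$ and $b_1,\dots,b_{n-1}$, so they are unchanged. From (7) and $B_n(p)<b'$ we obtain
$$
\lambda_j^\top f(x,y)<\varphi_j(x,p)+\sum_{i=j}^{n-1}b_i(p)+b',\qquad j=1,\dots,n.
$$
These inequalities do not involve $\lambda$. By Lemma 2.2 they persist on a neighbourhood $U$ of $(x,y)$ in $X_0\times Y$. Take any $(x',y')\in U\cap\operatorname{graph}(\Psi_{we})$, and let $\lambda$ be a supporting weight of $y'$. Then $y'\in\Gamma_n(x',p^\lambda)$, and step 2 gives $y'\in\Phi(x',p^\lambda)$. Since $\delta$ was arbitrary, $\Phi$ is faithful. □

Step 3 explains why the scheme succeeds where a single weighted sum fails. A nearby weakly efficient point may require a completely different weight. That weight can be introduced in a late round, where it changes the parameter only slightly.

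## 3 Reduction to two parameters

Faithfulness survives composition with a continuous open surjection onto $P$. Open mappings which raise dimension are classical on manifolds of dimension at least three, see [1, 18], and they also exist on $\mathbb R$-trees, see [3]. We need one on the plane and, knowing no reference for this case, give a direct construction.

**Lemma 3.1** *Let $T$ be a non-empty convex subset of a normed space such that all balls $\mathbb B(c,r):=\{p\in T\mid\|p-c\|\le r\}$ with $c\in T$ and $r>0$ are compact. Then there is a continuous open mapping of $\mathbb R^2$ onto $T$.*

*Proof* We construct the mapping on the strip $\mathbb R\times(1,2)$, which is homeomorphic to $\mathbb R^2$. By the Hahn-Mazurkiewicz theorem, every compact, connected and locally connected metric space is a continuous image of $[0,1]$, cf. [15]. Hence each ball $\mathbb B(c,r)$ is the image of a loop based at $c$. Put $\varepsilon_n:=2^{-n}$.

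*Step 1: Preparing a curve.* Let a continuous curve in $T$, defined on $\mathbb R$ or on $[0,2]$, and a number $\eta>0$ be given. Divide the domain into a locally finite family of compact intervals, called cells, such that each cell has length at most $\eta$ and an image of diameter at most $\eta$. On each cell, compose the curve with the Cantor function, rescaled so that it maps the cell onto itself. The resulting continuous curve $\gamma$ has the same image on each cell and the same values at its endpoints.

The open intervals removed in the construction of the middle-thirds Cantor sets of the cells are called the *gaps* of $\gamma$. For a gap $J$, let $\hat J$ be the closed interval whose middle third is $J$. Let $c_J$ be the constant value of $\gamma$ on $J$, and put

$$
r_J:=2\operatorname{diam}\gamma(\hat J)+|J|\le3\eta.
$$

The following properties are immediate, the second one by uniform continuity.

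- (a) A point which lies in no gap belongs to $\hat J$ for arbitrarily short gaps $J$.
- (b) Among the gaps in a bounded interval, only finitely many have $r_J$ above a given positive number.
- (c) Each value $\gamma(u)$ is also attained at a point $u'\le u$ which lies in no gap.

*Step 2: A tree of curves.* By concatenating loops we obtain a curve which maps $\mathbb R$ onto $T$. We prepare it with $\eta=1/3$ and call the result the root $\gamma_0$. It has depth $0$.

To each gap $J$ of a curve of depth $n-1$ we assign a curve $\gamma_J\colon[0,2]\to T$ of depth $n$. Here gaps of different curves are regarded as different objects. On $[(j-1)\varepsilon_n,j\varepsilon_n]$, $j=1,\dots,2^{n+1}$, take a loop based at $c_J$ with image $\mathbb B(c_J,j\varepsilon_nr_J)$. Prepare the concatenation of these loops with $\eta=\varepsilon_nr_J/9$, using cells which refine the given subdivision.

Then $\gamma_J(0)=c_J$, the image of $\gamma_J$ lies in $\mathbb B(c_J,2r_J)$, and for $\sigma\in(1,2)$ we have

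$$
\mathbb B\big(c_J,(\sigma-\varepsilon_n)r_J\big)\subseteq\gamma_J([0,\sigma])\subseteq\mathbb B\big(c_J,(\sigma+\varepsilon_n)r_J\big).\tag{8}
$$

Every gap $J'$ of $\gamma_J$ satisfies $3r_{J'}\le\varepsilon_nr_J$. By induction, every gap $J'$ of a curve of depth $n\ge0$ satisfies $|J'|\le r_{J'}\le\varepsilon_n$.

*Step 3: The mapping.* Let $\Lambda_J$ be the tent function on the closure of $J$ which equals $0$ at the endpoints and $1$ at the midpoint. For all curves $\gamma$ of the tree and $\sigma\in(1,2)$, define $H_\gamma^0(u,\sigma):=\gamma(u)$ and

$$
H_\gamma^{m+1}(u,\sigma):=\begin{cases}H^m_{\gamma_J}(\sigma\Lambda_J(u),\sigma)&\text{if }u\text{ lies in the gap }J\text{ of }\gamma,\\ \gamma(u)&\text{if }u\text{ lies in no gap of }\gamma.\end{cases}
$$

Since $0$ lies in no gap of $\gamma_J$, we have $H^m_{\gamma_J}(0,\sigma)=c_J$. Induction on $m$, using $2r_J+3r_{J'}\le3r_J$, shows that $H^m_{\gamma_J}$ takes its values in $\mathbb B(c_J,3r_J)$.

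All these mappings are continuous, again by induction on $m$. Indeed, $H^{m+1}_\gamma-\gamma$ is a sum of continuous functions, one for each gap $J$, which vanish outside $J\times(1,2)$ and are bounded by $3r_J$. By (b), this sum converges locally uniformly.

Let $1\le m<m'$. At any point, the values of $H^m_\gamma$ and $H^{m'}_\gamma$ either coincide or both lie in a ball $\mathbb B(c_J,3r_J)$, where $J$ is a gap of a curve of depth at least $m-1$. Hence $(H^m_\gamma)$ converges uniformly to a continuous mapping $H_\gamma$ with values in $T$. It equals $\gamma(u)$ if $u$ lies in no gap, and

$$
H_\gamma(u,\sigma)=H_{\gamma_J}(\sigma\Lambda_J(u),\sigma)\quad\text{for all }u\text{ in the closure of a gap }J.\tag{9}
$$

If $\gamma_J$ has depth $n$, then $\|H_{\gamma_J}(u,\sigma)-\gamma_J(u)\|\le\varepsilon_nr_J$. Together with (8) and (c), this yields

$$
\mathbb B\big(c_J,(\sigma-\varepsilon_n)r_J\big)\subseteq H_{\gamma_J}([0,\sigma]\times\{\sigma\})\subseteq\mathbb B\big(c_J,(\sigma+2\varepsilon_n)r_J\big).\tag{10}
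$$

We put $\omega:=H_{\gamma_0}$. By (c), this mapping is surjective.

*Step 4: Openness.* Fix $(u_0,\sigma)\in\mathbb R\times(1,2)$ and $\delta\in(0,2-\sigma)$. Put $\sigma':=\sigma+\delta$ and

$$
N:=\omega\big([u_0-\delta,u_0+\delta]\times\{\sigma'\}\big).
$$

As $\delta$ can be arbitrarily small, it suffices to show that $N$ is a neighbourhood of $\omega(u_0,\sigma)$ in $T$.

As long as $u_n$ lies in a gap $J_n$ of $\gamma_n$, let $\gamma_{n+1}:=\gamma_{J_n}$ and $u_{n+1}:=\sigma\Lambda_{J_n}(u_n)\in[0,\sigma]$. By (9) we have $\omega(u_0,\sigma)=H_{\gamma_n}(u_n,\sigma)$. We claim that

$$
H_{\gamma_n}(u,\sigma')\in N\quad\text{for all }u\text{ in the domain of }\gamma_n\text{ with }|u-u_n|\le\delta.\tag{11}
$$

For $n=0$ this is the definition of $N$. For $n\ge1$, such a point satisfies $0\le u\le\sigma'$. Thus a closed half of $J_{n-1}$ containing $u_{n-1}$ also contains a point $\tilde u$ with $\sigma'\Lambda_{J_{n-1}}(\tilde u)=u$, and

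$$
|\tilde u-u_{n-1}|=\frac{|J_{n-1}|}2\left|\frac u{\sigma'}-\frac{u_n}\sigma\right|\le\frac12\left(\frac\delta{\sigma'}+\frac{u_n\delta}{\sigma\sigma'}\right)\le\delta.
$$

Since $H_{\gamma_n}(u,\sigma')=H_{\gamma_{n-1}}(\tilde u,\sigma')$ holds by (9), the claim follows by induction.

Combining (9), (10) and (11), we see that every gap $J$ of $\gamma_n$ which is contained in $[u_n-\delta,u_n+\delta]$ satisfies

$$
\mathbb B\big(c_J,(\sigma'-\varepsilon_{n+1})r_J\big)\subseteq N.\tag{12}
$$

It remains to find such a ball whose radius exceeds the distance from $c_J$ to $\omega(u_0,\sigma)$.

Suppose first that some $u_n$ lies in no gap of $\gamma_n$. By (a) there is a gap $J$ of $\gamma_n$ with $u_n\in\hat J$ and $|\hat J|\le\delta$. Then $\omega(u_0,\sigma)=\gamma_n(u_n)$ has distance less than $r_J/2$ from $c_J$, while $\sigma'-\varepsilon_{n+1}>1/2$.

Otherwise the sequence $(u_n)$ is infinite. Choose $n$ with $3\varepsilon_n<\delta$ and put $J:=J_n$. Then $|J|<\delta$, so (12) applies. By (10), the distance from $c_J$ to $\omega(u_0,\sigma)=H_{\gamma_J}(u_{n+1},\sigma)$ is at most $(\sigma+2\varepsilon_{n+1})r_J$, which is less than $(\sigma'-\varepsilon_{n+1})r_J$. □

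We can now prove our main result. Its last part adapts Whitney's representation of closed sets as zero sets of smooth functions, which was used for bilevel problems in [4].

**Theorem 3.1** *Under the standing assumptions there is a continuous function $s\colon X_0\times\mathbb R^2\times\mathbb R^k\to\mathbb R$, convex and non-decreasing in its last argument and independent of $F$, with the following properties.*

1. *The solution-set-mapping $\Psi$ of the convex scalar problem*
$$
\begin{aligned}
s(x,z,f(x,y))&\to\min_y\\
g(x,y)&\in-K_l
\end{aligned}\tag{13}
$$
*is a faithful convex scalarization of (2) with $Z=\mathbb R^2$.*
2. *For every upper level objective $F$, a feasible point $(x,y,z)$ of (4) is locally (globally) optimal if and only if $(x,y)$ is locally (globally) optimal for (1).*
3. *If $X$ is finite-dimensional, then $s$ can be chosen as the restriction of a $C^\infty$-function on $X\times\mathbb R^2\times\mathbb R^k$.*

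*Proof* Let $\omega\colon\mathbb R^2\to P$ be given by Lemma 3.1, and put $s(x,z,a):=s_P(x,\omega(z),a)$. By Theorem 2.1 we have $\Psi(x,z)=\Phi(x,\omega(z))$. This is a convex scalarization because $\omega$ is continuous and surjective. It is faithful because $\Phi$ is faithful and $\omega$ maps neighbourhoods of $z$ onto neighbourhoods of $\omega(z)$. This proves 1., and 2. follows from Lemma 2.1.

For 3. we replace $s$ by a smooth function with the same solution-set-mapping. Write $w=(x,z)$, regard $\lambda_n$ and $\ell_n$ as continuous functions of $w$, and let $O:=\{(w,a)\mid x\in X_0,\ s(w,a)>0\}$.

Fix $(\bar w,\bar a)\in O$. There are $n$ and $\alpha$ with $\ell_n(\bar w)<\alpha<\lambda^\top\bar a$, where $\lambda:=\lambda_n(\bar w)$. Take $m$ from (3) at $\bar x$. For sufficiently small $\eta>0$ there is a neighbourhood $V$ of $\bar w$ in $X\times\mathbb R^2$ such that all $w\in V$ with $x\in X_0$ satisfy (3) and

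$$
\lambda\le(1+\eta)\lambda_n(w),\qquad(1+\eta)(\ell_n(w)-m)\le\alpha-m.
$$

For these $w$ and all $y\in\Psi(w)$ we obtain

$$
\lambda^\top f(x,y)-m\le(1+\eta)\lambda_n(w)^\top\big(f(x,y)-m\mathbf e\big)\le\alpha-m.
$$

Let $\chi\in C^\infty(\mathbb R)$ be convex, non-decreasing and zero exactly on $(-\infty,0]$. Let $\beta\ge0$ be a $C^\infty$-function with support in $V$ and $\beta(\bar w)>0$. Then $\beta(w)\chi(\lambda^\top a-\alpha)$ is smooth and non-negative, and it is convex and non-decreasing in $a$. It is positive near $(\bar w,\bar a)$ and vanishes at all points $(w,f(x,y))$ with $y\in\Psi(w)$.

The positivity sets of countably many such functions $s_1,s_2,\dots$ cover $O$. Choose $\kappa_j>0$ such that all derivatives of $\kappa_js_j$ of order at most $j$ are bounded by $2^{-j}$ on the ball of radius $j$ around the origin. Then $\tilde s:=\sum_j\kappa_js_j$ is of class $C^\infty$, and it is convex and non-decreasing in $a$. For $y\in\Gamma(x)$, the value $\tilde s(w,f(x,y))$ is zero if $y\in\Psi(w)$ and positive otherwise. Since $\Psi(w)\ne\emptyset$, the function $\tilde s$ has the required properties. □

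**Remark 3.1** Consider the semivectorial bilevel optimal control problem of Section 3 in [7]. Its follower steers a controllable linear system and minimizes $f(x(T),y(T))$ subject to $h(x(T),y(T))=0$, where $h$ is affine in its second argument. Assume that $h(\xi,\cdot)$ is always surjective, and that each $f_i(\xi,\eta)$ tends to $+\infty$ as $\|\eta\|\to\infty$, locally uniformly in $\xi$.

Then the finite-dimensional problem of minimizing $f(\xi,\cdot)$ subject to $h(\xi,\cdot)=0$ satisfies (A1) and (A2). Let $s$ be its smooth scalarizing function. By controllability, a feasible process of the follower is weakly efficient, or minimizes $s$, exactly if its terminal state does so in the finite-dimensional problem. Terminal states depend continuously on the states in $W_{1,1}$. Hence the proof of Lemma 2.1 applies to local $W_{1,1}$-minimizers, with $z$ treated as a constant state. With this scalarization, it suffices to check local optimality for a single parameter.

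## 4 Obstructions to simpler scalarizations

The function $s$ is built from space-filling curves and is not meant for computation. We now show that some irregularity of this kind is unavoidable.

**Definition 4.1** Let $X$ and $Y$ be finite-dimensional. A convex scalarization $\Psi$ is **tame** if $Z\subseteq\mathbb R^d$ for some $d$, and every point of $Z$ has an open neighbourhood $Z'$ in $Z$ such that the graph of $\Psi$ over $X_0\times Z'$ is definable in an o-minimal structure on the real field.

We refer to [9] for o-minimal structures. Every scalarization with semialgebraic data is tame, and it may be tailored to the given instance. In the examples below, so is every scalarization with $Z=\mathbb R^d$ whose follower minimizes a real analytic function of $(x,z,y)$ over $\Gamma(x)$. The reason is that restrictions of analytic functions to compact boxes are definable in the structure $\mathbb R_{\mathrm{an}}$.

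**Example 4.1** Let $X_0=[0,1]$ and consider

$$
\begin{aligned}
\left.\begin{array}{l}y_1+xy_2\\ xy_1+y_2\end{array}\right\}&\to\min_y\\
y&\in[0,1]^2.
\end{aligned}\tag{14}
$$

The standing assumptions hold. We have $\Psi_{we}(x)=\{0\}$ for $x>0$ and $\Psi_{we}(0)=\{y\in[0,1]^2\mid y_1y_2=0\}$. □

**Theorem 4.1** *Let $\Psi$ be a convex scalarization of (14). Suppose that its parameter set is an interval in $\mathbb R$ or that $\Psi$ is tame. Then (4) has an artificial local minimizer for $F=-y_1$ or for $F=-y_2$.*

*Proof* For $x>0$ we must have $\Psi(x,z)=\{0\}$. Since the graph is closed, $0\in\Psi(0,z)$ holds for all $z$. The functions

$$
h_i(z):=\max\{y_i\mid y\in\Psi(0,z)\},\qquad i=1,2,
$$

are upper semicontinuous. They satisfy $h_1h_2=0$, because $\Psi(0,z)$ is a convex subset of $\Psi_{we}(0)$.

If $h_i$ has a local maximum at $\bar z$ with $h_i(\bar z)<1$, then $(0,h_i(\bar z)\mathbf e_i,\bar z)$ is an artificial local minimizer for $F=-y_i$. Assume that no such local maximum exists. Then neither function vanishes on a non-empty open set. So the disjoint sets $Z_i:=\{z\mid h_i(z)>0\}$ are both dense in $Z$.

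Let $Z$ be an interval, which cannot be a single point by what we have just shown. Near an interior point belonging to $Z_2$ we have $h_1<1$. Choose $z'<z''$ in $Z_2$ close to that point. On $[z',z'']$ the function $h_1$ attains its maximum. This maximum is positive because $Z_1$ is dense, so it is attained in $(z',z'')$. This contradicts our assumption.

Let $\Psi$ be tame, and take $Z'$ from Definition 4.1. The non-empty sets $A_i:=Z_i\cap Z'$ are definable, and we have $A_2\subseteq\operatorname{cl}(A_1)\setminus A_1$ and $A_1\subseteq\operatorname{cl}(A_2)\setminus A_2$. Every non-empty definable set $A$ satisfies $\dim(\operatorname{cl}(A)\setminus A)<\dim A$, see Chapter 4 in [9]. Hence $\dim A_2<\dim A_1<\dim A_2$, which is impossible. □

Repeating an objective gives such an example for every $k\ge2$. Thus, in Theorem 3.1, $\mathbb R^2$ cannot be replaced by $\mathbb R$, and $C^\infty$ cannot be replaced by real analyticity, even with more parameters.

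One might attribute Theorem 4.1 to the degeneracy of (14) at $x=0$. The next example does not depend on $x$ and is stable under perturbations.

**Example 4.2** Consider the linear problem

$$
\begin{aligned}
Cy&\to\min_y\\
y&\ge0\\
y^\top\mathbf e&\le1
\end{aligned}
\qquad\text{with}\qquad
C:=\begin{pmatrix}-1&5&2&1&1\\5&-1&1&1&2\\5&5&-4&-3&-4\end{pmatrix},\tag{15}
$$

and put $I:=\{1,2,3,5\}$. We have

$$
\begin{aligned}
(10,1,1)\,C&=(0,54,17,8,8),&(1,6,2)\,C&=(39,9,0,1,5),\\
(1,10,1)\,C&=(54,0,8,8,17),&(6,1,2)\,C&=(9,39,5,1,0).
\end{aligned}
$$

By Lemma 1.1, the segments $[0,\mathbf e_i]$, $i\in I$, are contained in $\Psi_{we}$. Furthermore, the columns $C_j$ satisfy

$$
0.9\,C_i+C_j>0\quad(i\in\{1,2\},\ j\ne i),\qquad C_3+C_5-2.8\,C_4>0.
$$

Moving in the direction $-0.9\,\mathbf e_i-\mathbf e_j$ or $2.8\,\mathbf e_4-\mathbf e_3-\mathbf e_5$ therefore improves all objectives. Hence every $y\in\Psi_{we}$ satisfies

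$$
y_iy_j=0\quad(i\in\{1,2\},\ j\ne i),\qquad y_3y_5=0\ \text{ if }y^\top\mathbf e<1.\tag{16}
$$

Both conclusions hold for all matrices in a neighbourhood $\mathcal U$ of $C$. Indeed, the strict inequalities persist, and each of the four positive weight vectors can be adjusted slightly to retain its single zero entry. □

**Theorem 4.2** *Consider (15) with any matrix from $\mathcal U$. Let $\Psi$ be a tame convex scalarization whose parameter set is a topological manifold, with or without boundary, for instance a closed convex set. Then (4) has an artificial local minimizer for one of the objectives $F=-y_i$, $i\in I$.*

*Proof* The set $D:=\{z\mid0\in\Psi(z)\}$ is non-empty and closed. For $i\in I$ put

$$
Z_i:=\{z\in Z\mid\exists y\in\Psi(z)\colon\ y_i>0,\ y^\top\mathbf e<1\}.
$$

These four sets are pairwise disjoint, by (16) and the convexity of $\Psi(z)$. If $z\in D\setminus\operatorname{cl}(Z_i)$, then $(0,z)$ is an artificial local minimizer for $F=-y_i$. So let us assume $D\subseteq\operatorname{cl}(Z_i)$ for all $i\in I$.

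By (16), the set $\Psi_{we}\setminus\{0\}$ is the disjoint union of three relatively open sets $L_1$, $L_2$, $L_3$, given by $y_1>0$, $y_2>0$ and $y_3+y_4+y_5>0$, respectively. For $z\notin D$, the connected set $\Psi(z)$ lies in exactly one of them, say in $L_{j(z)}$. Since $\Psi$ has a closed graph and takes its images in a compact set, $j$ is locally constant on $Z\setminus D$. At points of $Z_1$, $Z_2$, $Z_3$, $Z_5$ outside $D$, it takes the values $1$, $2$, $3$, $3$, respectively.

Replacing $Z$ by an open neighbourhood of a point of $D$, we may assume that $Z$, $D$ and all $Z_i$ are definable. Let $q$ be the dimension of the manifold $Z$. By the triangulation theorem (Chapter 8 in [9]), $Z$ can be identified with a union of open simplices of a finite complex, each of which is contained in or disjoint from each of the sets $D$ and $Z_i$.

Choose a simplex $\Sigma\subseteq D$ of maximal dimension. Let $V$ be the union of $\Sigma$ and all simplices in $Z$ which have $\Sigma$ as a face. Then $V$ is open and connected, and $V\cap D=\Sigma$. At most one $Z_i$ meets $\Sigma$. Each of the others accumulates at $\Sigma$ and thus contains a simplex of $V\setminus\Sigma$. So at least three of the sets $Z_i$ contain such a simplex.

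If $\dim\Sigma\ge q-1$, then $V\setminus\Sigma$ consists of at most two simplices, since $Z$ is a $q$-manifold. This is a contradiction. If $\dim\Sigma\le q-2$, then $V\setminus\Sigma$ is connected, because a connected $q$-manifold is not separated by a set of dimension at most $q-2$, see Chapter IV in [12]. Then $j$ is constant on $V\setminus\Sigma$. This is a contradiction as well, since any three indices from $I$ give at least two different values of $j$. □

Three objectives are needed for such an example. For two linear objectives on a fixed polytope $\Gamma$, the set $f(\Psi_{we})$ is a point or a polygonal arc. If $\zeta$ is a piecewise linear bijection from a compact interval onto this set, then $\Psi(z):=\{y\in\Gamma\mid f(y)=\zeta(z)\}$ is a tame and faithful convex scalarization.

## 5 A surrogate problem with a modified upper level objective

So far, the leader's objective has been left unchanged. If we give up this requirement, a simple scalarization becomes exact. For $z\in\mathbb R^k$ with $z^\top\mathbf e=0$, let $\Psi_{ps}(x,z)$ be the solution set of the Pascoletti-Serafini problem [16]

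$$
\begin{aligned}
t&\to\min_{y,t}\\
f(x,y)&\le z+t\mathbf e\\
g(x,y)&\in-K_l.
\end{aligned}
$$

We charge the leader for the slack of the first constraint. For $\rho>0$ consider

$$
\begin{aligned}
F(x,y)+\rho\,\big(z+t\mathbf e-f(x,y)\big)^\top\mathbf e&\to\min_{x,z,y,t}\\
G(x)&\in-K_u\\
z^\top\mathbf e&=0\\
(y,t)&\in\Psi_{ps}(x,z).
\end{aligned}\tag{17}
$$

This problem has no coupling constraints. Its lower level is convex if (2) is convex, and all its data are linear if those of (1) and (2) are. Penalties were used in [11] to remove coupling constraints from linear bilevel problems, for global solutions and sufficiently large penalty parameters. Here every $\rho>0$ works.

We call a feasible point of a finite-dimensional problem *stationary* if zero is a limiting subgradient, in the sense of [17], of the objective plus the indicator function of the feasible set.

**Theorem 5.1** *Let $F$ and $f$ be continuous and $\rho>0$. Neither convexity nor (A1), (A2) are required. Assign to $(x,y)$ the unique point $(x,z,y,t)$ with $z+t\mathbf e=f(x,y)$ and $z^\top\mathbf e=0$.*

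1. *This assignment is a bijection between the local (global) optimal solutions of (1) and (17).*
2. *If $X$ and $Y$ are finite-dimensional and $f$ is continuously differentiable, it is also a bijection between the stationary points.*

*Proof* Replace $(z,t)$ by the slack $\sigma:=z+t\mathbf e-f(x,y)\in\mathbb R^k$. This change of variables is a homeomorphism, and under the assumptions of 2. it is a diffeomorphism. The objective becomes $F(x,y)+\rho\,\sigma^\top\mathbf e$. A point $(x,y,\sigma)$ is feasible if and only if

$$
x\in X_0,\qquad y\in\Gamma(x),\qquad\sigma\ge0,\qquad\nexists\,y'\in\Gamma(x)\colon\ f(x,y')<f(x,y)+\sigma.
$$

Hence feasibility of $(x,y,\sigma)$ implies that of $(x,y,\alpha\sigma)$ for all $\alpha\in[0,1]$. Moreover, $(x,y,0)$ is feasible exactly if $(x,y)$ is feasible for (1). Let $E$ and $\tilde E$ denote the objectives of (1) and (17), extended by $+\infty$ outside the feasible sets. Then

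$$
\tilde E(x,y,\sigma)\ge\tilde E(x,y,0)=E(x,y).\tag{18}
$$

1. At a feasible point with $\sigma\ne0$, shrinking $\sigma$ strictly decreases the objective. So every local optimal solution of (17) has $\sigma=0$. By (18), the point $(x,y,0)$ is locally (globally) optimal if and only if $(x,y)$ is.

2. Let $(\xi,\eta)$ be a regular subgradient of $\tilde E$ at $(x,y,\sigma)$, where $\eta$ corresponds to $\sigma$. If $\sigma\ne0$, testing with the direction $-\sigma$ gives $\eta^\top\sigma\ge\rho\,\sigma^\top\mathbf e$, and so $\|\eta\|_\infty\ge\rho$. Thus small regular subgradients occur only at $\sigma=0$. There, $\xi$ is a regular subgradient of $E$. Conversely, by (18), every regular subgradient $\xi$ of $E$ at $(x,y)$ yields the regular subgradient $(\xi,0)$ of $\tilde E$ at $(x,y,0)$. Passing to limits proves the claim. □

**Remark 5.1** The weighted sum cannot be repaired in this way. Consider (14) with $Z=\mathbb S^{2,+}$, and add any continuous term $Q(x,y,z)$, chosen independently of $F$, to the objective of (4). Let $\bar z$ minimize $Q(0,0,\cdot)$. By symmetry we may assume $\bar z_1>0$. Then all feasible points with $z$ near $\bar z$ satisfy $y_1=0$. Put

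$$
F(x,y):=-y_1+\max_{z\in Z}\big|Q(x,(0,y_2),z)-Q(0,0,z)\big|.
$$

At those feasible points we have $F+Q\ge Q(0,0,\bar z)$, so $(0,0,\bar z)$ is a local minimizer of the modified problem. However, $(0,0)$ is not locally optimal for (1), because $F(0,(y_1,0))=-y_1$.

One natural question remains open. The parameter sets in Theorems 2.1 and 3.1 are not compact, and this is used in both constructions: the variables $\tau$ and $\sigma$ can always be increased. We do not know whether every problem satisfying the standing assumptions has a faithful convex scalarization with a compact convex parameter set.
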